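\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{\bf A gap criterion for low-order boundary stabilization of fully coupled quasilinear hyperbolic systems on long intervals}
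\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a strictly hyperbolic quasilinear system of balance laws on $(0,L)$, actuated and measured at both ends, near a constant equilibrium with nonzero speeds of both signs. Let $d(L)$ be the least order of a linear time-invariant boundary controller giving local exponential stability in $H^2$. A partially dissipative structure is known to give $d(L)=0$. We show that the growth of $d(L)$ is governed by a weaker algebraic condition, a gap between the spatial roots of the dispersion relation. If the gap condition holds, then $d(L)=O(\log^2L)$. If moreover these roots have no imaginary branch point, one controller stabilizes every length. If the gap condition fails and the system is fully coupled (an irreducibility condition), then $d(L)$ is comparable to $L$ for large $L$. Both side conditions hold for almost every linearized source. For the Saint-Venant-Exner model we obtain an explicit necessary and sufficient condition for static stabilizability at every length. In the limit of weak sediment transport, it raises the admissible Froude number from $2$ to $(9+\sqrt{73})/2$.
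\end{abstract}

\section{Introduction and main results}

Open channels, gas pipelines and transmission lines are governed by hyperbolic balance laws, and they are usually regulated by simple devices placed at their ends. A basic question is which systems can be stabilized in this way, however long the domain is (see \cite{BC} for the background).

In the absence of a source term, the method of characteristics \cite{Li} and strict Lyapunov functions \cite{CBA} provide static feedback laws for every length. General sources can be treated by backstepping \cite{HVDK}, but the resulting controller needs the whole state or an infinite-dimensional observer.

For static feedback in the presence of a source, the Lyapunov method leads to a differential matrix inequality \cite[Chapter 6]{BC}. Herty and Yong \cite{HY} used instead an algebraic hypothesis, the structural stability condition of \cite{Yong}; see also \cite{DBC}. Wang, Wang and Yao \cite{WWY} proved that this \emph{partially dissipative structure} suffices for the $H^2$ stabilization of quasilinear systems. It places no restriction on the length.

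Some hypothesis is needed. Bastin and Coron \cite[Section 5.6]{BC} gave a $2\times2$ system which no proportional feedback at one end stabilizes when the interval is long. Gugat and Gerster \cite{GG} found similar obstructions for networks of strings. Huang, Wang and Zhou \cite{HWZ} computed the critical length for a class of $2\times2$ systems with one gain, and \cite{BABM} gives an exact stability test for a given $2\times2$ closed loop.

In this paper we determine the algebraic condition which separates these two behaviours for fully coupled $n\times n$ systems, allowing all finite-dimensional linear time-invariant controllers. As an application, we find the exact range of parameters in which the Saint-Venant-Exner model of \cite{WWY} is stabilizable by static feedback at every length.

Precisely, we consider
\begin{equation}\label{sys}
U_t+\bA(U)U_x=\bQ(U),\qquad t>0,\quad x\in(0,L),
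\end{equation}
where $U\in\R^n$, the functions $\bA$ and $\bQ$ are smooth, and $\bQ(0)=0$. We assume throughout that, after a linear change of unknowns,
\begin{equation}\label{speeds}
\bA(0)=\Lambda=\diag(\lambda_1,\dots,\lambda_n),\qquad
\lambda_1<\dots<\lambda_m<0<\lambda_{m+1}<\dots<\lambda_n,
\end{equation}
with $1\le m\le n-1$. We write $\bB=(b_{ij})=\bQ_U(0)$. Let $E_-$ be the projection on the first $m$ coordinates and let $E_+=I-E_-$. The incoming and outgoing traces are
\[
U_{\rm in}=E_+U(t,0)+E_-U(t,L),\qquad U_{\rm out}=E_-U(t,0)+E_+U(t,L).
\]
A \emph{controller of order $d\ge0$} is a boundary condition
\begin{equation}\label{ctrl}
w'=\bF w+\bG U_{\rm out},\qquad U_{\rm in}=\bH w+\bK U_{\rm out},\qquad w(t)\in\R^d,
\end{equation}
with constant real matrices. The static laws of \cite{WWY} are the case $d=0$, and PI laws have $d\le n$. Initial data $(U_0,w_0)\in H^2(0,L)\times\R^d$ are \emph{compatible} if the second relation in \eqref{ctrl} and its time derivative hold at $t=0$.

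We use the standard local theory (see \cite[Appendix B]{BC}). The state $w$ only adds to the boundary condition a Volterra term, one derivative smoother than the traces, so the usual iteration applies.

\begin{prop}\label{wp}
Small compatible data give a unique maximal solution $(U,w)\in C^0([0,T);H^2\times\R^d)$ of \eqref{sys}, \eqref{ctrl}. If its norm remains sufficiently small, then $T=+\infty$.
\end{prop}

The controller \emph{stabilizes the length $L$} if there are $C,\nu>0$ such that, for all sufficiently small compatible data,
\[
\|U(t,\cdot)\|_{H^2}+|w(t)|\le Ce^{-\nu t}\big(\|U_0\|_{H^2}+|w_0|\big),\qquad t\ge0.
\]
The constants and the size of the data may depend on $L$. We denote by $d(L)$ the least order of such a controller.

The roots $\mu$ of the dispersion relation $\det(sI+\mu\Lambda-\bB)=0$ are the eigenvalues $\mu_1(s),\dots,\mu_n(s)$ of
\[
\bM(s)=\Lambda^{-1}(\bB-sI).
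\]
Let $r_1(s)\ge\dots\ge r_n(s)$ be their real parts in decreasing order. The \emph{gap condition} is
\begin{equation}\label{gap}
r_m(s)>r_{m+1}(s)\qquad\text{whenever }\Re s>0.
\end{equation}
For $J\subset\{1,\dots,n\}$ put $\mu_J=\sum_{j\in J}\mu_j$. The system is \emph{fully coupled} if
\begin{equation}\label{fc}
\prod_{|J|=m}\big(y-\mu_J(s)\big)\quad\text{is irreducible in }\CC[s,y].
\end{equation}
For $m=1$ or $m=n-1$, and hence for all $n\le3$, this just says that the dispersion relation does not factor.

Our main result is as follows.

\begin{thm}\label{main}
Assume \eqref{speeds}. There are constants $c,C,L_0>0$, depending only on $\Lambda$ and $\bB$, with the following properties.
\begin{enumerate}
\item[(i)] If \eqref{gap} holds, then $d(L)\le C\log^2(2+L)$ for all $L>0$.
\item[(ii)] If \eqref{gap} holds and no $\mu_j$ has a branch point on the imaginary axis, then one and the same controller stabilizes every length $L>0$.
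\item[(iii)] If \eqref{gap} fails and the system is fully coupled, then
\[
cL\le d(L)\le CL\qquad\text{for all }L\ge L_0.
\]
\end{enumerate}
In (i) and (ii) the controller consists of two independent parts, one at each end.
\end{thm}

Thus a fully coupled system satisfies $d(L)=o(L)$ if and only if \eqref{gap} holds. If \eqref{gap} fails, no static or PI law stabilizes it on a long interval, however the gains are tuned.

\begin{cor}\label{generic}
Fix $\Lambda$ satisfying \eqref{speeds}. For almost every matrix $\bB$, the following are equivalent:
\begin{enumerate}
\item[(a)] the gap condition \eqref{gap} holds;
\item[(b)] one controller stabilizes every length;
\item[(c)] $d(L)$ is bounded along some sequence $L\to\infty$.
\end{enumerate}
\end{cor}

\begin{rem}\label{ssc}
The structure assumed in \cite{WWY} provides a symmetrizer $\bA_0>0$ with $\bA_0\bB+\bB^T\bA_0\le0$. Then no $\mu_j(s)$ is imaginary for $\Re s>0$, so that $r_m>0>r_{m+1}$. In \eqref{gap} the gap need not contain $0$, and it may move with $s$. In particular, the equilibrium may be unstable on the whole line.
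\end{rem}

\begin{rem}
For $n=2$, put $\tau=1/|\lambda_1|+1/\lambda_2$, $\beta=b_{11}/\lambda_1-b_{22}/\lambda_2$ and $k=b_{12}b_{21}/|\lambda_1\lambda_2|$. Then $(\mu_1-\mu_2)^2=(\tau s+\beta)^2-4k$. Hence \eqref{fc} means $k\ne0$, and \eqref{gap} means $\beta\ge2\sqrt{\max(k,0)}$. The example of \cite[Section 5.6]{BC} has $\beta=0<k$.
\end{rem}

\begin{rem}
The set where $r_m=r_{m+1}$ goes back to Kulikovskii \cite{Kul}. It is the \emph{absolute spectrum} of Sandstede and Scheel \cite{SS}, who proved that eigenvalues accumulate on it as $L\to\infty$ for fixed separated boundary conditions, under nondegeneracy assumptions. That result does not exclude stabilization, because a controller may be degenerate, may couple the two ends, and may have gains and an order which depend on $L$. Part (iii) covers all these possibilities.
\end{rem}

\begin{rem}
The controllers in (i) and (ii) are dynamic. We do not claim that \eqref{gap} always yields a static one, nor that the bound in (i) is optimal. For the model of Section 5 a static law does suffice.
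\end{rem}

The rest of the paper has four sections. Section 2 rewrites the linearized closed loop as a boundary value problem in $x$. Section 3 deduces Theorem \ref{main} and Corollary \ref{generic} from four lemmas, which are proved in Section 4. Section 5 treats the Saint-Venant-Exner equations.

\section{Transformation of the system}

We write $\CC_+=\{\Re s>0\}$ and $\HH=\{\Re s\ge0\}\cup\{\infty\}$. The symbol $|\cdot|$ denotes the Euclidean norm and its operator norm.

The matrix $\bM(s)/s$ tends to $-\Lambda^{-1}$ at infinity. Hence there is $R\ge2$ such that, for $|s|\ge R/2$, the eigenvalues of $\bM(s)$ are simple and holomorphic. We label them and their eigenprojections so that
\begin{equation}\label{infty}
\mu_j(s)=\frac{b_{jj}-s}{\lambda_j}+O(|s|^{-1}),\qquad \Pi_j(s)=e_je_j^T+O(|s|^{-1}).
\end{equation}
The discriminant $\mathcal D(s)=\prod_{j<l}(\mu_j-\mu_l)^2$ is a real polynomial of degree $n(n-1)$.

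When \eqref{gap} holds, let $\Pi(s)$, $s\in\CC_+$, be the spectral projection of $\bM(s)$ for the $m$ eigenvalues of largest real part. It is holomorphic, and $\Pi(\bar s)=\overline{\Pi(s)}$. These eigenvalues are $\mu_1,\dots,\mu_m$ for large real $s$, and therefore on the whole connected set $\CC_+\cap\{|s|>R\}$. Letting $s\to\infty$ close to the imaginary axis, we see that \eqref{gap} implies
\begin{equation}\label{hf}
\Pi(\infty)=E_-\qquad\text{and}\qquad \frac{b_{jj}}{\lambda_j}\ge\frac{b_{ll}}{\lambda_l}\quad(j\le m<l).
\end{equation}

A solution of the linearized system which is proportional to $e^{st}$ satisfies $U_x=\bM(s)U$. The eigenvalues of the linearized closed loop are thus the zeros of the entire function
\begin{equation}\label{Delta}
\Delta(s)=\det\begin{pmatrix}
E_+-\bK E_-+(E_--\bK E_+)e^{L\bM(s)}&-\bH\\
-\bG\big(E_-+E_+e^{L\bM(s)}\big)&sI-\bF
\end{pmatrix}.
\end{equation}

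To construct controllers we work with their symbols. An \emph{admissible pair} $(\cB_0,\cB_1)$ consists of two real rational $n\times n$ matrices without poles in $\HH$, with $\cB_0(\infty)=E_+$ and $\cB_1(\infty)=E_-$. Its \emph{degree} $N$ is that of the least common denominator. Take a minimal realization
\[
(E_+-\cB_0(s),\ E_--\cB_1(s))=\bH(sI-\bF_0)^{-1}(\bG_0,\ \bG_1).
\]
Here $\bF_0$ is a Hurwitz matrix of size at most $nN$. Consider the law
\begin{equation}\label{real}
w'=\bF_0w+\bG_0U(t,0)+\bG_1U(t,L),\qquad U_{\rm in}=\bH w.
\end{equation}
Since $U(t,0)=E_+\bH w+E_-U_{\rm out}$ and $U(t,L)=E_-\bH w+E_+U_{\rm out}$, it has the form \eqref{ctrl} with $\bK=0$. For $\Re s\ge0$, elimination of $w$ gives $\cB_0(s)U(0)+\cB_1(s)U(L)=0$. So $\Delta$ has no zero with $\Re s\ge0$ if and only if
\begin{equation}\label{inv}
\cB_0(s)+\cB_1(s)e^{L\bM(s)}\quad\text{is invertible for }\Re s\ge0.
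\end{equation}
If the pair has the form $(E_+S,E_-S)$, the conditions at the two ends decouple and can be realized separately.

\section{Proof of Theorem \ref{main}}

The first lemma reduces nonlinear stability to the location of the zeros of $\Delta$.

\begin{lem}\label{lin}
If a controller stabilizes the length $L$, then $\Delta$ has no zero with $\Re s\ge0$. The converse holds when $\bK=0$.
\end{lem}

The next two lemmas provide the controllers.

\begin{lem}\label{absorb}
Assume \eqref{gap}. For each $L>0$ there is an admissible pair $(E_+S,E_-S)$ of degree at most $C\log^2(2+L)$ which satisfies \eqref{inv}. If no $\mu_j$ has an imaginary branch point, $S$ can be chosen independent of $L$.
\end{lem}

\begin{lem}\label{upper}
For every $\bB$ there is $C>0$ such that, for each $L>0$, some admissible pair of degree at most $C(1+L)$ satisfies \eqref{inv}.
\end{lem}

The last lemma is the obstruction.

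\begin{lem}\label{lower}
Assume \eqref{fc}. Suppose that there are lengths $L_k\to\infty$ and controllers of orders $d_k=o(L_k)$ whose functions $\Delta_k$ have no zero in $\CC_+$. Then \eqref{gap} holds.
\end{lem}

We can now prove Theorem \ref{main}. By \eqref{real} and Lemma \ref{lin}, an admissible pair of degree $N$ satisfying \eqref{inv} gives a stabilizing controller of order at most $nN$. Hence Lemma \ref{absorb} proves (i) and (ii), and Lemma \ref{upper} proves the upper bound in (iii).

Let $d_0(L)$ be the least order for which $\Delta$ can be made free of zeros in $\CC_+$. It depends only on $\Lambda$, $\bB$ and $L$, and $d_0(L)\le d(L)$ by Lemma \ref{lin}. Under the hypotheses of (iii), Lemma \ref{lower} gives $\liminf_{L\to\infty}d_0(L)/L>0$. This completes the proof. \qed

\begin{proof}[Proof of Corollary \ref{generic}]
It suffices to show that, for almost every $\bB$, condition \eqref{fc} holds and $\mathcal D$ has no imaginary zero. Replacing $\bB$ by $\bB+tI$ translates the zeros of $\mathcal D$ by $t$, so the second property follows from Fubini's theorem.

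Suppose that all zeros of $\mathcal D$ are simple. Then the dispersion relation is irreducible: the resultant of two complementary factors would be nonconstant by \eqref{infty}, and its square would divide $\mathcal D$. The monodromy group of the $\mu_j$ is therefore transitive. It is generated by transpositions, one for each zero of $\mathcal D$, so it is the full symmetric group. The functions $\mu_J$ with $|J|=m$ are then conjugate. They are distinct because $\mu_{\{1,\dots,m\}}$ differs from all the others. This gives \eqref{fc}.

Simplicity of the zeros of $\mathcal D$ is the nonvanishing of a polynomial in $\bB$, so one example is enough. Choose a diagonal $\bB$ such that the lines $\mu=(b_{jj}-s)/\lambda_j$ cross at $n(n-1)/2$ distinct values $s_{jl}$. Add $\varepsilon$ to each off-diagonal entry. Near $s_{jl}$,
\[
(\mu_j-\mu_l)^2=(\lambda_j^{-1}-\lambda_l^{-1})^2(s-s_{jl})^2+\frac{4\varepsilon^2}{\lambda_j\lambda_l}+O\big((|\varepsilon|+|s-s_{jl}|)^3\big).
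\]
Each double zero thus splits into two simple zeros for small $\varepsilon\neq0$.
\end{proof}

\section{Proof of the Lemmas}

\subsection{Proof of Lemma \ref{lin}}

In this proof constants may depend on $L$ and on the controller. We denote the $L^2$ norm by $\|\cdot\|$ and the $C^k([0,L])$ norm by $|\cdot|_k$. The linearized closed loop generates a semigroup $e^{t\mathcal A}$ on $L^2\times\R^d$. Its generator has compact resolvent, and the spectrum is the zero set of $\Delta$. A small solution $Y=(U,w)$ of the nonlinear problem satisfies
\begin{equation}\label{duh}
Y(t)=e^{t\mathcal A}Y(0)+\int_0^te^{(t-\tau)\mathcal A}(f(\tau),0)\,d\tau,\qquad \|f\|\le C\|U\|_{H^2}^2,
\end{equation}
where $f=(\Lambda-\bA(U))U_x+\bQ(U)-\bB U$.

\emph{Necessity.} A zero of $\Delta$ with $\Re s\ge0$ gives a smooth real solution $\bar Y=(\bar U,\bar w)$ of the linearized problem which does not tend to zero. Take $w_0=\eta\bar w(0)$ and $U_0=\eta\bar U(0)+\psi$. Here $\psi$ vanishes at both ends, and $\psi'$ is chosen there so that $\bQ(U_0)-\bA(U_0)U_0'=\eta\bar U_t(0)$. These data are compatible, and we may take $\|\psi\|_{H^2}=O(\eta^2)$. If the controller stabilizes, the $H^2\times\R^d$ norm of $Y(t)$ is at most $C\eta e^{-\nu t}$. By \eqref{duh}, $Y(t)/\eta\to\bar Y(t)$ as $\eta\to0$. Thus $\bar Y$ decays, which is a contradiction.

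\emph{Linear decay.} Now let $\bK=0$, and suppose that $\Delta$ has no zero with $\Re s\ge0$. The resolvent equation with right side $(f,g)$ reads
\[
U_x=\bM(s)U+\Lambda^{-1}f,\qquad (sI-\bF)w=\bG U_{\rm out}+g,\qquad U_{\rm in}=\bH w.
\]
Let $\Re s\ge0$ and let $|s|$ be large. By \eqref{infty}, $\bM(s)$ is diagonalized by a matrix $I+O(|s|^{-1})$. Moreover $\Re\mu_j\ge-C$ for $j\le m$, and $\Re\mu_j\le C$ for $j>m$. Integrating each diagonal component from its inflow end gives
\begin{equation}\label{res}
|U|_0\le C\big(|U_{\rm in}|+|s|^{-1}|U|_0+\|f\|\big),\qquad
|U_{\rm in}|+|w|\le C|s|^{-1}\big(|U|_0+|g|\big).
\end{equation}
Here $C$ is uniform for $L$ in bounded sets. So the resolvent is bounded on $\{\Re s\ge0\}$. By the Gearhart--Pr\"uss theorem \cite{Pr}, this implies $\|e^{t\mathcal A}\|\le Ce^{-\nu t}$ for some $\nu\in(0,1/4)$.

\emph{Nonlinear decay.} We recover the derivatives lost in \eqref{duh} by a damping estimate, in the manner of \cite{MZ}. As usual, we compute with smooth solutions and conclude by density. Put
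\[
\mathcal E_0=\|U\|^2+|w|^2,\qquad \mathcal E_2=\|U\|_{H^2}^2+|w|^2,
\]
and suppose that $\mathcal E_2$ is small. Define $N$ by $N_{jj}=0$ and $N_{ij}=b_{ij}\lambda_j/(\lambda_i-\lambda_j)$ for $i\ne j$. Then $\bB+N-\Lambda N\Lambda^{-1}=\diag(b_{jj})$. Differentiating \eqref{sys} once and twice in $t$, we find that $W=U_{tt}+NU_t$ satisfies
\[
W_t+\bA(U)W_x=\diag(b_{jj})W+O\big(|U_t|+|U|_1|W|\big).
\]
Let $\mathbf L_j(U)$ be smooth left eigenvectors of $\bA(U)$ with $\mathbf L_j(0)=e_j^T$. Set $\xi_j=\mathbf L_j(U)W$ and
\[
\mathbb L(t)=\sum_j\int_0^Le^{-\alpha x/\lambda_j}\xi_j^2\,dx,\qquad \alpha=2\max_j|b_{jj}|+3.
\]
Integration by parts yields
\[
\mathbb L'\le-\mathbb L+C|U|_1^2+C|\xi_{\rm in}|^2-c|\xi_{\rm out}|^2.
\]
We have $\partial_t^2U_{\rm in}=\bH w''$ and $|w''|\le C(|w|+|U|_1)$. Hence $|\xi_{\rm in}|\le C(|w|+|U|_1+|U|_0|\xi_{\rm out}|)$, and the last term is absorbed.

The equation and the interpolation inequality $|U|_1^2\le\eta\mathcal E_2+C_\eta\mathcal E_0$ show that $\mathbb L+\mathcal E_0$ is equivalent to $\mathcal E_2$, and that
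\begin{equation}\label{damp}
\mathbb L'\le-\tfrac12\mathbb L+C\mathcal E_0.
\end{equation}
Let $\Phi(t)=\sup_{\tau\le t}e^{\nu\tau}\mathcal E_2(\tau)^{1/2}$. By \eqref{duh}, $\mathcal E_0(t)^{1/2}\le Ce^{-\nu t}(\Phi(0)+\Phi(t)^2)$. Inserting this in \eqref{damp} gives $\Phi(t)\le C(\Phi(0)+\Phi(t)^2)$. For small data, continuity implies $\Phi(t)\le2C\Phi(0)$. Proposition \ref{wp} finishes the proof. \qed

\subsection{Proof of Lemma \ref{absorb}}

We approximate a transparent boundary condition at $x=0$ by a rational one. This is the idea behind absorbing boundary conditions \cite{EM}.

\emph{Step 1: a triangular form.} Let $Z$ be the finite set of imaginary branch points of the $\mu_j$, and let $k=n!$. Let $\mathcal O$ be the ring of functions $f$ on $\HH$ with $f(\bar s)=\overline{f(s)}$ which extend holomorphically near each point of $\HH\setminus Z$, and which are convergent power series in $(s-z)^{1/k}$ near each $z\in Z$.

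A nonzero $f\in\mathcal O$ has finitely many zeros. It is therefore a unit times a finite product of factors
\[
\frac1{s+1},\qquad \frac{s-z}{s+1}\quad(\Re z\ge0,\ z\notin Z),\qquad \Big(\frac{s-z}{s+1}\Big)^{1/k}\quad(z\in Z),
\]
where the factors for nonreal $z$ and $\bar z$ are grouped together. Each such factor generates the kernel of an evaluation map onto $\R$ or $\CC$, which is a maximal ideal. Thus all prime ideals are principal, and $\mathcal O$ is a principal ideal domain.

By Puiseux's theorem, the entries of $\Pi$ lie in the field of fractions of $\mathcal O$. The submodule $\{v\in\mathcal O^n:\Pi v=v\}$ has rank $m$ and a torsion-free quotient, so it is a free direct summand. Hence there is $T\in GL_n(\mathcal O)$ whose first $m$ columns span the range of $\Pi(s)$ for every $s\in\CC_+$. By \eqref{hf}, $T(\infty)$ is block upper triangular. Replacing $T$ by $TT(\infty)^{-1}$, we may assume that $T(\infty)=I$. Then
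\[
T^{-1}\bM T=\begin{pmatrix}M_1&M_{12}\\0&M_2\end{pmatrix}.
\]
By continuity, the eigenvalues of $M_1$ have real parts at least $r_m$, and those of $M_2$ at most $r_{m+1}$, on all of $\{\Re s\ge0\}$.

\emph{Step 2: the gain of a round trip.} Put
\[
\kappa(s,L)=|e^{-LM_1}|\,|e^{LM_2}|+\Big|\int_0^Le^{-xM_1}M_{12}e^{xM_2}\,dx\Big|,\qquad
\delta(s)=\frac{\mathcal D(s)}{(s+1)^{n(n-1)}}.
\]
We claim that
\begin{equation}\label{kappa}
\kappa(s,L)\le C\min\big\{|\delta(s)|^{-2},\,(1+L)^n\big\}\qquad(\Re s\ge0,\ L>0).
\end{equation}
All blocks and eigenvalues are $O(|s+1|)$. So $|\mu_j-\mu_l|\ge c|s+1||\delta|^{1/2}$ for $j\ne l$, and Lagrange's formula bounds the eigenprojections of $M_1$ and $M_2$ by $C|\delta|^{-1/2}$. Expanding both exponentials in eigenprojections and using $r_m\ge r_{m+1}$, we get $\kappa\le C(|\delta|^{-1}+|\delta|^{-3/2})$. Since $\delta$ is bounded, this proves the first bound. It also proves the second for $|s|\ge R$, where $|\delta|$ is bounded below. For $|s|\le R$, Schur triangularization gives
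\[
|e^{-xM_1}|\le C(1+x)^{m-1}e^{-xr_m},\qquad |e^{xM_2}|\le C(1+x)^{n-m-1}e^{xr_{m+1}},
\]
and \eqref{kappa} follows.

Let $S$ be a real rational matrix without poles in $\HH$, with $S(\infty)=I$. Put $\varepsilon(s)=|S(s)T(s)-I|$. Then $(E_+S,E_-S)$ satisfies \eqref{inv} as soon as
\begin{equation}\label{small}
\varepsilon(s)\le\tfrac12,\qquad 2\varepsilon(s)\kappa(s,L)<1\qquad(\Re s\ge0).
\end{equation}
Indeed, let $U_x=\bM U$ and $E_+SU(0)=E_-SU(L)=0$, and write $T^{-1}U=(y_1,y_2)$. The boundary conditions give $|y_2(0)|\le2\varepsilon|y_1(0)|$ and $|y_1(L)|\le|y_2(L)|$. The equation gives $y_2(x)=e^{xM_2}y_2(0)$ and
\[
y_1(0)=e^{-LM_1}y_1(L)-\int_0^Le^{-xM_1}M_{12}e^{xM_2}\,dx\;y_2(0).
\]
Thus $|y_1(0)|\le\kappa|y_2(0)|\le2\varepsilon\kappa|y_1(0)|$, and $U=0$.

\emph{Step 3: rational approximation.} In the variable $\zeta=1/(s+1)$, the set $\HH$ is the closed disc $D=\{|\zeta-\frac12|\le\frac12\}$, and $\delta$ is a polynomial.

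Suppose first that $Z$ is empty. By Hermite interpolation, $T^{-1}=S_0+\zeta\delta^2\Psi$, where $S_0$ is a real polynomial in $\zeta$ and $\Psi$ is holomorphic near $D$. Define $S$ by replacing $\Psi$ with a Taylor polynomial at $\zeta=\frac12$. Then $S(\infty)=I$ and $\varepsilon\le\eta|\delta|^2$, with $\eta$ as small as we wish. By \eqref{kappa}, one such $S$ satisfies \eqref{small} for all $L$.

In general we use root-exponential approximation, which goes back to Newman \cite{New}. We recall the standard argument. The matrix $T^{-1}$ extends to a bounded holomorphic function on a slightly larger disc, slit along the outward normals at the points of $Z$. Its jump at a point $\omega$ of a slit is $O(\dist(\omega,D)^{1/k})$. Write $T^{-1}$ as a Cauchy integral over the outer circle and the slits. The parts of the slits within distance $2^{-kN}$ of $D$ contribute $O(2^{-N})$, uniformly on $D$.

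Divide the rest of the contour into $O(N)$ arcs, each of length at most half its distance to $D$. On an arc with endpoint $\omega_0$, keep the first $N$ terms of
\[
\frac1{\omega-\zeta}=\sum_{l\ge0}\frac{(\omega_0-\omega)^l}{(\omega_0-\zeta)^{l+1}}.
\]
This gives a rational matrix of degree $O(N^2)$, without poles in $D$, within $O(N2^{-N})$ of $T^{-1}$. Average it with its conjugate reflection, and add a constant so that $S(\infty)=I$. The degree and the error keep the same order. By \eqref{kappa}, condition \eqref{small} holds for some $N\le C\log(2+L)$. \qed

\subsection{Proof of Lemma \ref{upper}}

Choose a real polynomial $\chi$ with $\chi(-1/\lambda_j)=1$ for $j\le m$ and $\chi(-1/\lambda_j)=0$ for $j>m$. On $\HH$ we have
\[
X(s):=\chi\Big(\frac{\bM(s)}{s+1}\Big)=E_-+O(|s+1|^{-1}).
\]
For a constant $c_0>0$, put
\[
Y_0=X\bM+c_0I=s|\Lambda|^{-1}E_-+O(1),\qquad Y_1=(X-I)\bM+c_0I=s|\Lambda|^{-1}E_++O(1),
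\]
where $|\Lambda|=\diag(|\lambda_j|)$. Fix $c_0$ so large that $Y_i+Y_i^*\ge0$ for $\Re s\ge0$. All these matrices commute, and $\bM=Y_0-Y_1$. Since $X(I-X)=O(|s+1|^{-1})$, the products $(I-X)Y_0$ and $XY_1$ are bounded.

For $\Omega>0$ let $\Theta_i=Y_i(Y_i+\Omega I)^{-1}$. As $|(Y_i+\Omega I)^{-1}|\le1/\Omega$, these rational matrices have no poles in $\HH$, and
\begin{equation}\label{theta}
|(I-X)\Theta_0|+|X\Theta_1|\le C/\Omega.
\end{equation}

For a scalar $y$ with $\Re y\ge0$, put $\theta=y/(y+\Omega)$, so that $|\theta|\le1$. Let $p_N(\theta)$ be the Taylor polynomial of degree $N-1$ at $\theta=0$ of $e^{Ly}=\exp(L\Omega\theta/(1-\theta))$. By Cauchy's estimate on $|\theta|=\frac12$, the $l$-th Taylor coefficient is at most $2^le^{L\Omega}$ in modulus. The function
\[
\rho(y)=\theta^{-N}\big(1-p_N(\theta)e^{-Ly}\big)
\]
is holomorphic near $\{\Re y\ge0\}$, and $|\rho|\le8^Ne^{L\Omega}$ there. To see this, sum the tail of the series when $|\theta|\le\frac14$, and bound $p_N$ term by term when $|\theta|\ge\frac14$. Von Neumann's inequality, in its half-plane form, states that $|\rho(Y)|\le\sup_{\Re y\ge0}|\rho(y)|$ whenever $Y+Y^*\ge0$. Hence $|\rho(Y_i)|\le8^Ne^{L\Omega}$.

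Expanding $((I-X)+X)^{2N}$, we write $I=P_0(I-X)^N+P_1X^N$, where the $P_i$ are real polynomials in $X$ with $|P_i|\le C^N$. Define
\[
\cB_0=P_0\,p_N(\Theta_0)(I-X)^N,\qquad \cB_1=P_1\,p_N(\Theta_1)X^N.
\]
These matrices have degree $O(N)$ and no poles in $\HH$. Moreover
\begin{align*}
I-(\cB_0+\cB_1e^{L\bM})e^{-LY_0}&=I-\cB_0e^{-LY_0}-\cB_1e^{-LY_1}\\
&=P_0\big((I-X)\Theta_0\big)^N\rho(Y_0)+P_1(X\Theta_1)^N\rho(Y_1).
\end{align*}
By \eqref{theta}, the norm of this expression is at most $2(C_1/\Omega)^Ne^{L\Omega}$, with $C_1$ independent of $L$, $N$ and $\Omega$. For $\Omega=eC_1$ and $N=\lceil L\Omega\rceil+2$ it is less than $\frac12$. This proves \eqref{inv}.

It remains to normalize the pair. Let $D_\infty=\cB_0(\infty)+\cB_1(\infty)$. Then $\cB_0(\infty)=D_\infty E_+$ and $\cB_1(\infty)=D_\infty E_-$. If $v^*D_\infty=0$, then $v^*(\cB_0e^{-LY_0}+\cB_1e^{-LY_1})\to0$ as $s\to+\infty$, because $|e^{-LY_i}|\le1$. The estimate above forces $v=0$. So $D_\infty$ is invertible, and $(D_\infty^{-1}\cB_0,D_\infty^{-1}\cB_1)$ is the required pair. \qed

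\subsection{Proof of Lemma \ref{lower}}

We study the harmonic limit of $L^{-1}\log|\Delta|$, as is done for zeros of exponential sums in \cite{Sok}. The difficulty here is that the coefficients depend on $L$ in an unknown way. We omit the index $k$ and pass freely to subsequences. Constants are independent of $k$.

\emph{Step 1: expansion of $\Delta$.} Let $\mathcal R$ be the compact connected Riemann surface of the field $\CC(s)(\mu_1,\dots,\mu_n)$. The $\mu_j$ and the $\Pi_j$ are meromorphic on $\mathcal R$, and the Galois group $\Gamma$ acts on $\mathcal R$ and permutes them. We also regard them as functions of $s$, by continuing \eqref{infty} to the complement of a system of cuts in $\{|s|\le R/2\}$.

Replace $e^{L\bM}$ by $\sum_jt_j\Pi_j$ in \eqref{Delta}. Each $\Pi_j$ has rank one, so the determinant is affine in each $t_j$. Therefore
\[
\Delta=\sum_{J\subset\{1,\dots,n\}}c_Je^{L\mu_J}.
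\]
Each $c_J$ is a polynomial of degree at most $d$ in $s$ and at most $n$ in the entries of the $\Pi_j$. So it is meromorphic on $\mathcal R$, with poles of order at most $C(d+1)$ which lie over $\infty$ and over the zeros of $\mathcal D$. The group $\Gamma$ permutes the $c_J$ as it permutes the sets $J$.

Let $J_0=\{1,\dots,m\}$. As $s\to\infty$, the determinant divided by $s^d$ tends to the determinant with columns $t_je_j-\bK e_j$ for $j\le m$ and $e_j-t_j\bK e_j$ for $j>m$. The coefficient of $t_1\cdots t_m$ in the latter is $1$. Hence $c_{J_0}\not\equiv0$.

Collect the terms whose exponents differ by a constant. This gives
\[
\Delta=\sum_{J\in\mathcal J}c_Je^{L\mu_J},
\]
where $\mathcal J$ is independent of $k$ and the exponents have nonconstant differences. The new coefficients obey the same bound on poles. By \eqref{infty}, $\mu_J=\tau_Js+O(1)$ with $\tau_J<\tau_{J_0}$ for all $J\ne J_0$. Thus the term $J_0$ is not merged with any other. By \eqref{fc}, every set with $m$ elements is conjugate to $J_0$, so these terms are not merged either.

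\emph{Step 2: size of the coefficients.} Give $\mathcal R$ a smooth $\Gamma$-invariant conformal metric of area one. Let $\gamma_J$ be the mean of $\log|c_J|$ over $\mathcal R$, with $\gamma_J=-\infty$ if $c_J\equiv0$. Then
\begin{equation}\label{equal}
\gamma_J=\gamma_{J_0}>-\infty\qquad\text{whenever }|J|=m.
\end{equation}
For $c_J\not\equiv0$, the Poisson--Jensen formula on $\mathcal R$ reads
\[
\log|c_J(z)|-\gamma_J=\sum_{\text{zeros }a}\mathcal G(z,a)-\sum_{\text{poles }b}\mathcal G(z,b),
\]
where the Green function satisfies $\mathcal G(z,a)=\log\dist(z,a)+O(1)$ uniformly. Both sums have at most $C(d+1)$ terms. The location of the poles gives
\begin{equation}\label{above}
\log|c_J(s)|\le\gamma_J+C(d+1)\log|s|\qquad(|s|\ge R).
\end{equation}
The projection of $\mathcal R$ to the sphere is Lipschitz, and a dilation by $\rho\ge1$ changes chordal distances by a factor at most $\rho$. Hence, for each compact set $\mathcal K\subset\CC$,
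\begin{equation}\label{L1}
\int_{\mathcal K}\big|\log|c_J(\rho\sigma)|-\gamma_J\big|\,dA(\sigma)\le C_{\mathcal K}(d+1)\log(2\rho).
\end{equation}

Multiply $\Delta$ by a constant so that $\max_J\gamma_J=0$. We may assume that $\gamma_J/L\to\ell_J\in[-\infty,0]$, and then $\max_J\ell_J=0$. The functions $u_k=L^{-1}\log|\Delta|$ are subharmonic in $\CC$ and harmonic in $\CC_+$. By \eqref{above} and the maximum principle,
\begin{equation}\label{growth}
u_k(s)\le C(1+|s|)\qquad(s\in\CC).
\end{equation}
Since $d=o(L)$, \eqref{L1} with $\rho=1$ shows that $L^{-1}\log|c_Je^{L\mu_J}|\to\ell_J+\Re\mu_J$ almost everywhere. Two finite limits agree only on a null set, so at almost every point one term dominates. Consequently
\begin{equation}\label{limit}
u_k\to u=\max_{J\in\mathcal J}(\ell_J+\Re\mu_J)\qquad\text{almost everywhere}.
\end{equation}
By \eqref{growth} and Harnack's theorem, the convergence is locally uniform in $\CC_+$, and the limit $u$ is harmonic there.

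\emph{Step 3: $\ell_{J_0}$ is finite.} Suppose that $\rho=-\gamma_{J_0}/L\to\infty$, and put $v_k(\sigma)=u_k(\rho\sigma)/\rho$. By \eqref{L1} and \eqref{above}, for almost every $\sigma$,
\[
\frac{\log|c_{J_0}e^{L\mu_{J_0}}|(\rho\sigma)}{L\rho}\to\tau_{J_0}\Re\sigma-1,\qquad
\limsup\frac{\log|c_Je^{L\mu_J}|(\rho\sigma)}{L\rho}\le\tau_J\Re\sigma.
\]
The term $J_0$ dominates when $\Re\sigma$ is large, so $v_k\to\tau_{J_0}\Re\sigma-1$ almost everywhere in that region. The $v_k$ are harmonic in $\CC_+$, and $v_k\le C(\rho^{-1}+|\sigma|)$ in $\CC$. By Harnack's theorem and unique continuation, the same limit holds locally uniformly in all of $\CC_+$.

Subharmonicity in $\CC$ gives, for every $\varepsilon>0$,
\[
\frac{u_k(1)}\rho\le\frac1{2\pi}\int_0^{2\pi}v_k(\rho^{-1}+\varepsilon e^{i\theta})\,d\theta.
\]
The left side tends to $0$ by Step 2. By Fatou's lemma, the upper limit of the right side is at most $-\frac12+C\varepsilon$. This is impossible for small $\varepsilon$.

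\emph{Step 4: the gap.} Put $h=u-\ell_{J_0}$. By \eqref{equal} and \eqref{limit},
\[
h\ge\max_{|J|=m}\Re\mu_J=r_1+\dots+r_m\qquad\text{in }\CC_+.
\]
On the other hand, $h=\Re\mu_{J_0}$ near large positive $s$, because $\tau_{J_0}$ is the largest slope. The product $\prod_{|J|=m}(h-\Re\mu_J)$ is single-valued and real analytic on the connected set $\CC_+\setminus\{\mathcal D=0\}$. It therefore vanishes identically. It follows that $r_1+\dots+r_m=h$ is harmonic in $\CC_+$.

Suppose finally that $r_m(s_0)=r_{m+1}(s_0)$ for some $s_0\in\CC_+$, and take $z_0\in\mathcal R$ over $s_0$. Two sets $J$, which differ by the exchange of two indices $j$ and $l$, attain the maximum at $z_0$. For each of them, $\Re\mu_J-h$ is harmonic and nonpositive near $z_0$, and it vanishes at $z_0$. Both functions then vanish near $z_0$. So $\mu_j-\mu_l$ is constant on $\mathcal R$, which contradicts \eqref{infty}. \qed

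\section{Application to Saint-Venant-Exner equations}

We turn to the model of a channel with an erodible bed \cite{HS,WWY}:
\begin{equation}\label{SVE}
\begin{aligned}
&H_t+VH_x+HV_x=0,\\
&B_t+aV^2V_x=0,\\
&V_t+VV_x+gH_x+gB_x=gS_b-C_fV^2/H.
\end{aligned}
\end{equation}
The unknowns are the depth $H$, the bed elevation $B$ and the velocity $V$. The constants $a,g,S_b,C_f$ are positive. Fix a constant equilibrium $(H_*,B_*,V_*)$ with $H_*,V_*>0$ and $gS_bH_*=C_fV_*^2$, and let $(h,b,v)$ be the deviation from it. The characteristic speeds are the roots of
\[
\lambda^3-2V_*\lambda^2+(V_*^2-gaV_*^2-gH_*)\lambda+gaV_*^3.
\]
This polynomial is positive at $0$ and negative at $V_*$. Thus $m=1$ and
\[
\lambda_1<0<\lambda_2<V_*<\lambda_3,\qquad \lambda_1+\lambda_2+\lambda_3=2V_*.
\]
We consider the static feedback $U_{\rm in}=0$, that is,
\begin{equation}\label{SVEbc}
\xi_2(t,0)=\xi_3(t,0)=0,\quad \xi_1(t,L)=0,\qquad\text{where }\ \xi_j=\frac{gh}{\lambda_j-V_*}+\frac{gb}{\lambda_j}+v.
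\end{equation}

Put $c_*=\frac32V_*$ and $\kappa=2C_fV_*/H_*$. The dispersion relation is
\begin{equation}\label{disp}
\prod_{j=1}^3(s+\lambda_j\mu)+\kappa s(s+c_*\mu)=0.
\end{equation}
Comparison with \eqref{infty} gives $b_{jj}/\lambda_j=\kappa(c_*-\lambda_j)/\prod_{l\ne j}(\lambda_j-\lambda_l)$. The symmetrizer in Remark \ref{ssc} is diagonal in characteristic variables. The partially dissipative structure therefore requires $b_{33}\le0$, that is, $\lambda_3\ge c_*$. We shall see that the true threshold is $b_{11}/\lambda_1\ge b_{33}/\lambda_3$, that is,
\begin{equation}\label{thr}
(c_*-\lambda_1)(\lambda_3-\lambda_2)\ge(c_*-\lambda_3)(\lambda_2-\lambda_1).
\end{equation}

\medskip
\emph{A normal form.} Let $\sigma_j=1/\lambda_j-1/c_*$, $p=\sigma_2/|\sigma_1|$ and $q=\sigma_3/|\sigma_1|$. Then $p>0$ and $-1<q<p$. Set $\nu=\mu+s/c_*$, and rescale $s$ and $x$ by positive constants. Then \eqref{disp} becomes
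\begin{equation}\label{P}
P(s,\nu):=(\nu-s)(\nu+ps)(\nu+qs)-s\nu=0.
\end{equation}
The three variables $\xi_j$ have the same source term. After they are multiplied by nonzero constants and by the common exponential factor corresponding to the shift of $\mu$, the spatial system reads
\[
\xi_x=\mathbf N(s)\xi,\qquad \mathbf N(s)=s\diag(1,-p,-q)+(1,1,1)^T(\gamma_1,\gamma_2,\gamma_3).
\]
Its characteristic polynomial is $P$, so partial fractions give
\[
\gamma_1=\frac1{(1+p)(1+q)},\qquad \gamma_2=\frac{-p}{(1+p)(p-q)},\qquad \gamma_3=\frac q{(1+q)(p-q)}.
\]
These numbers have sum zero, and they equal the $b_{jj}/\lambda_j$ up to a common positive factor. Hence \eqref{thr} is equivalent to
\begin{equation}\label{thr2}
p(1-q)\ge2q.
\end{equation}

\medskip
\emph{Necessity of \eqref{thr}.} If \eqref{thr} fails, then \eqref{gap} fails by \eqref{hf}. Also $q>0$, so $P$ is the difference of two coprime homogeneous polynomials of consecutive degrees. In any factorization of $P$, one factor would be homogeneous and would divide both of them. Thus $P$ is irreducible, and Theorem \ref{main}(iii) applies.

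\medskip
\emph{Sufficiency of \eqref{thr}.} Assume \eqref{thr2}. The eigenvalues for \eqref{SVEbc} are the zeros of $\Delta_L(s)=(e^{L\mathbf N(s)})_{11}$. By \eqref{res}, the zeros with $\Re s\ge0$ stay bounded when $L$ is bounded, and $\Delta_0=1$. By continuity of the zeros and Lemma \ref{lin}, it is enough to prove that $\Delta_L(s)\ne0$ for all $L>0$ and all imaginary $s$.

If $q\le0$, then $\gamma_1>0$ and $\gamma_2,\gamma_3\le0$. For imaginary $s$,
\[
\frac d{dx}\sum_j\gamma_j|\xi_j|^2=2\Big|\sum_j\gamma_j\xi_j\Big|^2\ge0.
\]
Taking $\xi(0)=e_1$ gives $|\Delta_L(s)|\ge1$.

Now let $q>0$, that is, $\lambda_3<c_*$. Put $\ell=\lambda_2/V_*$. Then $0<|\lambda_1|/V_*<\ell-\frac12$, so
\[
p<\frac{(3-2\ell)(2\ell-1)}{6\ell}\le\frac1{6\ell}<\frac13.
\]
Together with \eqref{thr2}, this gives $0<2q<p<\frac13$. At $s=0$ we have $\mathbf N^2=0$ and $\Delta_L(0)=1+\gamma_1L>0$. By conjugation, it remains to consider $s=-i/t$ with $t>0$. The roots of \eqref{P} are $\nu_j=sz_j$, where the $z_j$ solve
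\begin{equation}\label{psi}
\psi(z):=\frac{(z-1)(z+p)(z+q)}z=z^2-\alpha z-\beta-\frac{pq}z=it.
\end{equation}
Here $\alpha=1-p-q$ and $\beta=p+q-pq$ are positive. We have
\[
z_1+z_2+z_3=\alpha,\qquad z_1z_2z_3=pq,\qquad \Re\nu_j=\Im z_j/t.
\]

First we locate the roots. On the circle $|z|=q$, $\Re\psi$ is a convex function of $\Re z$, which vanishes at $-q$ and is negative at $q$. On the line $z=1+iy$, we have $\Re\psi=-y^2(1-pq/|z|^2)$. Since $\psi(-q)=\psi(1)=0$, neither curve contains a root of \eqref{psi}. As $t\to\infty$, two roots behave like $\pm\sqrt{it}$ and the third tends to $0$. For all $t>0$ we can therefore label the roots so that
\[
\Re z_1>1,\qquad |z_3|<q,\qquad\text{and hence}\quad\Re z_2<-p.
\]
The imaginary part of \eqref{psi} is $t=\Im z\,(2\Re z-\alpha+pq/|z|^2)$. The bracket is positive at $z_1$, and also at $z_3$ because $p/q>2$. Thus $\Im z_1>0$, $\Im z_3>0$ and $\Im z_2<0$.

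Next we show that $\Im z_1>\Im z_3$. This is true for large $t$. Suppose that $\Im z_1=\Im z_3=\eta$ for some $t$. Then $\Im z_2=-2\eta$, and the imaginary part of $z_1z_3=pq/z_2$ gives
\[
2pq=(\alpha-\Re z_2)|z_2|^2>(1-q)p^2.
\]
This contradicts \eqref{thr2}. So $\nu_1$ has the largest real part for every $t$.

Finally we compare the coefficients. The residues of $(\nu I-\mathbf N)^{-1}$, computed by the rank-one inversion formula, give
\[
\Delta_L(s)=\sum_{j=1}^3c_je^{L\nu_j},\qquad c_j=\frac{\gamma_1z_j}{s^2(z_j-1)^2\prod_{l\ne j}(z_j-z_l)}.
\]
It suffices to prove that $|c_1|>|c_2|+|c_3|$. Put $W=|z_1|>1$, $Y=|z_1-1|$ and $\varepsilon=|z_3/z_2|<\frac12$. The numbers $z_1$, $z_1-1$ and $\omega=p+q+z_3$ lie in the first quadrant, and $|\omega|>p$. Since $1-z_2=z_1+\omega$, we obtain
\[
|1-z_2|\ge W,\qquad |z_2|^2\ge Y^2+p^2.
\]
We also have $|z_2|\le2W$ and $|1-z_3|\ge\frac56$. Therefore
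\[
\frac{|c_2|+|c_3|}{|c_1|}
=\frac{Y^2}{W|z_2-z_3|}\left(\frac{|z_2||z_1-z_3|}{|1-z_2|^2}+\frac{|z_3||z_1-z_2|}{|1-z_3|^2}\right)
\le\frac{Y^2}{1-\varepsilon}\left(\frac{1+2\varepsilon}{W^2}+5\varepsilon\right).
\]
The right side is less than $1$ provided that
\begin{equation}\label{last}
W^2-Y^2>\varepsilon W^2(1+7Y^2).
\end{equation}
Now
\[
\varepsilon=\frac{pq}{W|z_2|^2}\le\frac{p^2}{2W(p^2+Y^2)}\qquad\text{and}\qquad 7p^2<1,
\]
so the right side of \eqref{last} is at most $W/2$. The real part of \eqref{psi} gives $\Re z_1^2=\alpha\Re z_1+\beta+pq\Re(1/z_1)>0$. Hence
\[
W^2-Y^2=2\Re z_1-1>\Re z_1>W/\sqrt2,
\]
which proves \eqref{last}.

We have established the following theorem.

\begin{thm}\label{app}
If \eqref{thr} holds, then for every $L>0$ the equilibrium $(H_*,B_*,V_*)$ of \eqref{SVE} with the static feedback \eqref{SVEbc} is locally exponentially stable in $H^2$. If \eqref{thr} fails, then $cL\le d(L)\le CL$ for all large $L$. In particular, \eqref{SVE} is stabilizable by linear static boundary feedback at every length if and only if \eqref{thr} holds.
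\end{thm}

\begin{rem}
Fix the Froude number $\mathrm{Fr}=V_*/\sqrt{gH_*}>1$ and let $a\to0$. Then $\lambda_1\to0$ and $\lambda_{2,3}\to V_*\mp\sqrt{gH_*}$. The structural requirement $\lambda_3\ge c_*$ becomes $\mathrm{Fr}\le2$, the classical threshold for roll waves. Condition \eqref{thr} becomes $\mathrm{Fr}^2-9\,\mathrm{Fr}+2\le0$, that is,
\[
\mathrm{Fr}\le\frac{9+\sqrt{73}}2\approx8.77.
\]
For the related question of convective and absolute instability of uncontrolled river beds, see \cite{VCRC}.
\end{rem}

\end{document}
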